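# How Many Safe Models Does Fair Use Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near access-freeness (NAF) compares a generative model, for each protected work, with a model that is safe for that work. Elkin-Koren, Hacohen, Livni and Moran suggested letting the safe model make some permitted use of the work, such as taking its ideas or a de minimis excerpt. We ask when these safe models can be merged into one, which makes only permitted use of all the works at once. We answer this for every notion of permitted use on a finite domain. A single safe model always suffices if and only if the permitted uses are the post-processings of one idempotent channel, as they are for the extraction of ideas. For every other notion, a corpus of $m$ works with NAF parameter $\alpha$ needs $\Theta(m/\alpha)$ safe models in the worst case, for all $\ln\ln m\le\alpha\le m$. The lower bound holds on i.i.d. corpora and survives approximation in total variation. For excerpts, short summaries and privacy, it persists under any enlarged permission short of full access. Finally, we give an explicit model that needs only one page of any given work, yet cannot be imitated without reading almost every work to the end.

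## 1 Introduction

Generative models are trained on protected works, and copyright law allows them to draw on those works in some ways but not in others. Vyas, Kakade and Barak [19] proposed to certify a model by comparing it, for each work $c$, with a *safe* model that had no access to $c$. One can train a separate safe model for every work. Their more practical construction splits the corpus into two shards and trains only two.

Elkin-Koren et al. [8] argued that lack of access is too strict a standard, since ideas, facts and de minimis excerpts are free to use. They considered safe models that do see $c$ but take from it only what is permitted. Their no-free-lunch proposition shows that such safe models help only if they agree with one another, and they left open what refined notions of safety can achieve.

We start from the most favorable case, in which the safe models agree exactly. Suppose that a developer can tell each author: "Given everyone else's work, I could have produced exactly this output distribution from one page of yours." The authors now come together and ask for a single procedure that reads only one page of each of their works.

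> *If a model can be produced with permitted access to any one work, can it be produced with permitted access to all of them? If not, how many safe models are needed?*

The answer depends on one property of the permission. Suppose that there is a permitted way of rewriting a work so that the rewritten version serves every permitted purpose as well as the original. Then one can rewrite the whole corpus and train on the result, so one safe model is enough. Our main result is the converse. If no such rewriting exists, then some models need almost one safe model per work. For these models, permitted access to a large shard improves the NAF parameter by only a constant factor over having no access to it.

### 1.1 Related Work

Formal treatments of copyright have mostly modeled safety by removing a work. Cohen [7] shows that NAF can permit verbatim copying, and defines protection through a counterfactual clean room from which works are scrubbed. We use "clean room" in the engineering sense that inspired his definition: a team that receives only permitted descriptions. Liang and Lu [12] observe, for set-valued generators, that a group of authors can have a larger claim than the union of its members' claims. Haviv et al. [9] argue for separating memorization from infringement. To our knowledge, the merging of safe models with partial access has not been studied.

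Two special cases of our question are known under other names. When the permitted uses are the differentially private channels, asking for one safe model amounts to comparing central and local privacy, which are known to differ [6, 10, 13]. When the permitted use is reading one bit, every bounded block-multilinear form gives a model of the kind we study. Forrelation and its variants [1, 5, 15] give forms on $m$ blocks of $n$ bits that, for fixed $m$, need $\tilde\Omega(n^{1-1/m})$ queries in total to be estimated within $2^{-O(m)}$. These are separations for particular permissions. We characterize all permissions and determine the trade-off with the number of safe models. For bit queries we treat large $m$, where our form needs all but $O(n^4\log n)$ of the $mn$ bits.

Closest in spirit is the theorem of Aubrun, Lami, Palazuelos and Plávala [2] that the minimal and maximal tensor products of two cones agree only if one of the cones is simplicial. It does not decide our question: short summaries have a simplicial cone of likelihoods and still cannot be merged.

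Our proofs borrow several ideas. Anticommuting matrices go back in this role to Tsirelson [16]. Aubrun and Müller-Hermes [3, 4] use such matrices, random tensors and extremal ellipsoids to study tensor powers. Lemma 2 below is a variant, with a polynomial constant, of a tensor bound noted in [4]. The normalization in Section A.1 is due to Kiefer and Wolfowitz [11]. Interleaved access is modeled as in concurrent composition [17] and analyzed as in Shaltiel's treatment of fair decision trees [14].

## 2 Safe models with permitted access

Let $X$ be a finite set of works. A *rule* $p$ maps each corpus $S=(c_1,\dots,c_m)\in X^m$ to a distribution $p_S$ on a finite set of contents. As in the content-safety setting of [8], $p_S$ is averaged over any randomness in training. We write $\|\cdot\|$ for total variation and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a sufficiently large absolute constant.

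**Licenses.** A *channel* $W$ assigns to each work $c$ a distribution $W(\cdot|c)$ on a finite set. A *license* $L$ is a nonempty family of channels, closed under post-processing, mixtures and limits. Its members are the permitted uses of one work. For example:

- *Ideas:* all post-processings of a fixed map $\iota(c)$. A constant $\iota$ means no access, and the identity means full access.
- *$b$ pages:* here $X=\Sigma^n$ with $|\Sigma|\ge2$, and one may adaptively read at most $b$ coordinates.
- *$b$-bit summaries:* mixtures of channels that factor through a message of $b$ bits.
- *Privacy:* all channels with $W(y|c)\le e^{\epsilon}W(y|c')$ for all $y,c,c'$.

**Safe models.** A *custodian* holds one work and answers questions about it using private coins. Alphabets are finite and the number of rounds is bounded. The custodian *respects* $L$ if, for every deterministic questioning strategy, the channel from the work to the conversation lies in $L$.

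A rule is *$L$-safe for* $I\subseteq[m]$ if it is the output law of a generator of the following kind. The generator holds the works outside $I$ in full. It learns about each work in $I$ only from that work's custodian, who respects $L$. It may be randomized and adaptive, and may interleave the conversations. A rule that is safe for $[m]$ is a *clean room*.

A rule is *compliant* with $L$ if it is $L$-safe for every singleton. Equivalently, whenever all works but one are fixed, the channel from the remaining work to the output lies in $L$. One direction follows from the closure properties. For the other, the generator sends the other works to the custodian, who returns one sample.

A rule $p$ is *$\alpha$-NAF with $r$ safe models* if there are sets $I_1,\dots,I_r$ covering $[m]$, and rules $q^j$ safe for $I_j$, such that
$$p_S(z)\le e^{\alpha}q^j_S(z)\qquad\text{for all }S,z,j.$$
Under the no-access license, $r=2$ and $r=m$ correspond to the sharded and leave-one-out constructions of [19]. Every compliant rule is $0$-NAF with $m$ safe models.

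**Abstractions.** Call $L$ an *abstraction* if it consists of all post-processings of one channel $R:X\to X$ with $R\circ R=R$. The distance from this property is measured by the *defect*
$$\delta=\min_{R\in L,\ R:X\to X}\ \sup_{W\in L}\ \max_{c\in X}\ \|W(\cdot|c)-(W\circ R)(\cdot|c)\|.$$
The minimum exists by compactness.

Two more parameters enter the constants. Let $V\subseteq\mathbb R^X$ be the span of the functions $W(y|\cdot)$ for $W\in L$, and let $k=\dim V$. The *margin* $\gamma$ is the largest number such that, for every $f\in V$ with values in $[-1,1]$, releasing a random sign with mean $\gamma f(c)$ is permitted. The means of permitted signs form a closed symmetric convex set that spans $V$, so $0<\gamma\le1$.

**Proposition 1.** *Let $L$ be any license. Let $m\ge2$, $1\le r\le m$ and $u=\lceil m/r\rceil$.*

*(a) $\delta=0$ if and only if $L$ is an abstraction. For every compliant $p$ there is a clean room $q$ with $\|p_S-q_S\|\le\delta m$ for all $S$.*

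*(b) Every compliant rule is $(u\ln k)$-NAF with $r$ safe models, none of which accesses its own shard.*

*(c) There are a distribution $D$ on $X$, depending only on $L$, and a compliant rule $p$, such that every rule $p'$ that is $\alpha$-NAF with $r$ safe models satisfies*
$$\mathbb E_{S\sim D^m}\|p_S-p'_S\|\ \ge\ 1-C\sqrt{u\ln m}\;e^{\alpha-\kappa u},\tag{1}$$
*where $\kappa=\gamma^3\delta/(Ck^4)$.*

Let $r_L(m,\alpha)$ be the least $r$ such that every compliant rule on $m$ works is $\alpha$-NAF with $r$ safe models. If $\delta>0$, taking $p'=p$ in (1) forces $u=O_L(\alpha+\ln\ln m)$. Together with (a) and (b), this gives, for large $m$ and $\ln\ln m\le\alpha\le m$,
$$r_L(m,\alpha)=\begin{cases}1&\text{if $L$ is an abstraction,}\\ \Theta_L(m/\alpha)&\text{otherwise.}\end{cases}$$
For smaller $\alpha$ the first case is unchanged, and in the second case $\Omega_L(m/\ln\ln m)$ safe models are needed.

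The proposition also locates the corpus size at which merging fails. One clean room is accurate while $m\ll1/\delta$. For some compliant rule, all clean rooms fail once $m$ exceeds $1/\delta$ by a factor $\mathrm{poly}(k,1/\gamma,\ln(2/\delta))$.

**Larger permissions.** One might hope to merge the safe models by allowing them somewhat more than each had separately. Call $L$ *symmetric* if it is invariant under a transitive group of permutations of $X$. Call it *separating* if any two works have different output laws under some channel in $L$. Pages and summaries with $b\ge1$, and privacy with $\epsilon>0$, have both properties.

**Proposition 2.** *Let $L$ be symmetric and separating, and let $L'$ be any license that does not contain the identity channel. Then Proposition 1(c) holds with $D$ uniform and some $\kappa=\kappa(L,L')>0$, where $p$ complies with $L$ but the safe models may use $L'$.*

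*If $L$ allows one page out of $n$ and $L'$ allows $B<n$ pages, one can take*
$$\kappa=\frac{1-B/n}{Cn^2\ln^2(2n)}.$$

**An explicit model.** The rules above output many bits. If the works may be correlated, a single bit shows the gap. Let $X=\{\pm1\}^n$ and $\theta=\pi/\lceil\pi\sqrt n/2\rceil$. For even $m$, let $g(S)$ be the Pfaffian of the skew-symmetric matrix with entries
$$1-(1-\cos\theta)\,\mathrm{dist}(c_i,c_j),\qquad i<j,$$
where $\mathrm{dist}$ is Hamming distance. It can be evaluated in polynomial time.

**Proposition 3.** *We have $|g|\le1$, and the rule that outputs a sign with mean $g(S)$ complies with the one-page license. For every $0<\epsilon<1/2$ there is a distribution $P$ on corpora such that:*

*(a) $\mathbb E_P[g^2]\ge1-\epsilon$.*

*(b) If a randomized page-reading procedure always leaves at least $Cn^3\ln(2n/\epsilon)$ works with an unread page, then the sign $y$ that it outputs satisfies $|\mathbb E_P[y\,g(S)]|\le\epsilon$.*

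Thus the corpus nearly determines the model's output, yet the procedure predicts it little better than a coin. The number of unfinished works does not depend on $m$.

## 3 The gap between per-work and corpus-wide permission

The limits on copyright surveyed in [8] fall into two groups under Proposition 1.

### 3.1 Limits on what is protected

The public domain and the exclusion of ideas and facts remove a fixed part of each work from protection. If that part is $\iota(c)$, let $R$ replace $c$ by a fixed work with the same value of $\iota$. Then $R\circ R=R$, so the license is an abstraction. A developer who can answer each author separately can answer all of them with one procedure.

### 3.2 Limits on how much is taken

A de minimis allowance bounds the amount taken and leaves the choice to the user. By Proposition 2, nontrivial page and summary licenses are not abstractions, and raising the allowance does not repair this.

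Proposition 3 also sharpens the concern in [8] about copying an original through its derivatives. Take $m$ at least the threshold in part (b). Draw $S\sim P$ and a sign $x$ with mean $g(S)$, and let $P_\pm$ be the law of $S$ given $x=\pm1$. Applying (b) to a constant procedure gives $|\mathbb Ex|\le\epsilon$. By (a), the model then recovers $x$ under each of $P_\pm$ with error at most $2\epsilon$. For any procedure as in (b),
$$\tfrac12\big|\mathbb E_{P_+}y-\mathbb E_{P_-}y\big|\le|\mathbb E[yx]|+|\mathbb Ex|\le2\epsilon .$$

Now encode each bit of an $N$-bit original by an independent batch of derivatives drawn from $P_\pm$. A rule that complies with the one-page license reproduces the original with probability at least $1-2N\epsilon$. Yet a reader allowed $n-1$ pages of every derivative distinguishes any two originals with advantage at most $2N\epsilon$, as one sees by changing one batch at a time.

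## 4 Discussion

**Agreement is not enough.** The no-free-lunch proposition of [8] requires the safe models to be close to one another. In our examples they all have the same output distribution, and they still cannot be implemented together. A per-work certificate of limited access implies a corpus-wide certificate exactly when the license is an abstraction.

These are worst-case statements about certificates. The hard rules are constructed for the purpose, and we do not claim that a compliant rule infringes. A license also captures only the information taken from a work, whereas fair use depends on purpose and market effect as well.

Two questions remain. We do not know whether the factor $\ln\ln m$ can be removed for constant $\alpha$. For licenses without symmetry, we have not determined how much extra access a single safe model needs.

## A Proofs

The lower bounds in Propositions 1 and 2 follow from one lemma, proved in Section A.3.

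**Lemma 1.** *Let $L,L'$ be licenses, $D$ a distribution on $X$, $\phi:X\to\mathbb R^k$, and $\gamma,\Delta\in(0,1]$. Assume:*

*(i) $|\phi(c)|\le1$ for all $c$, with equality on the support of $D$.*

*(ii) For every $|v|\le1$, releasing a sign with mean $\gamma\langle v,\phi(c)\rangle$ is in $L$.*

*(iii) For every $W\in L'$, if $c\sim D$ and $y\sim W(\cdot|c)$, then $\mathbb E\big|\mathbb E[\phi(c)\mid y]\big|^2\le1-\Delta$.*

*Then for all $m\ge2$ and $1\le u\le m$ there is an $L$-compliant rule $p$ such that every rule $q$ that is $L'$-safe for a set of at least $u$ works satisfies*
$$\mathbb E_{S\sim D^m}\sum_z\min\{p_S(z),q_S(z)\}\le C\sqrt{u\ln m}\,\exp\Big(-\frac{\gamma^2\Delta\,u}{Ck^2\ln^2(2k/\gamma)}\Big).$$

Such a bound implies (1), with the corresponding $\kappa$. Indeed, some shard has at least $u$ works. Its safe model $q$ satisfies $p'\le e^\alpha q$, and therefore
$$1-\|p_S-p'_S\|=\sum_z\min\{p_S(z),p'_S(z)\}\le e^\alpha\sum_z\min\{p_S(z),q_S(z)\}.$$

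### A.1 Proof of Proposition 1

**Part (a).** If $\delta=0$, a minimizer $R$ satisfies $W\circ R=W$ for all $W\in L$. Taking $W=R$ gives $R\circ R=R$. Every member of $L$ is a post-processing of $R$, and every post-processing of $R$ lies in $L$ by closure. Conversely, if $L$ consists of the post-processings of an idempotent $R$, then $W\circ R=W$ for all $W\in L$.

For the second claim, let each custodian release a sample of $R(\cdot|c_i)$, where $R$ is a minimizer, and run $p$ on the released works. This is a clean room. Replace the works one at a time. With the other inputs fixed, $p$ is a channel in $L$, so each replacement moves the output law by at most $\delta$.

**A normalization.** Let $\psi:X\to\mathbb R^k$ list a basis of $V$. Choose $D$ to maximize $\det M$, where $M=\mathbb E_D[\psi\psi^\top]$. The maximum is positive, since the uniform distribution gives a positive value. Differentiating $\ln\det M$ toward the point mass at $c$ gives $\psi(c)^\top M^{-1}\psi(c)\le k$. Hence $\phi=(kM)^{-1/2}\psi$ satisfies
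$$|\phi(c)|\le1\ \text{ for all }c,\qquad\mathbb E_D[\phi\phi^\top]=\mathrm{Id}/k.\tag{2}$$
Taking the trace shows that $|\phi|=1$ on the support of $D$. The members of $V$ are exactly the functions $\langle v,\phi(\cdot)\rangle$.

**Part (b).** By (2), every nonnegative $f\in V$ satisfies
$$f(c)=k\,\mathbb E_{c'\sim D}\big[\langle\phi(c),\phi(c')\rangle f(c')\big]\le k\,\mathbb E_Df.$$
Split $[m]$ into $r$ shards of size at most $u$. Let $q^j$ run $p$ after replacing the works of shard $j$ by independent draws from $D$. As a function of any one work, $p_S(z)$ is a nonnegative member of $V$. Applying the inequality once for each work of the shard gives $p_S\le k^uq^j_S$.

**Part (c).** The claim is trivial if $\delta=0$. Otherwise we apply Lemma 1 with $L'=L$. Condition (i) was just shown, and (ii) follows from the definition of the margin. We prove (iii) with $\Delta=2\delta/k^{3/2}$.

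Fix $W\in L$. Let $\pi(y)$ be the probability of $y$ when $c\sim D$, and let $\mu_y=\mathbb E[\phi(c)\mid y]$. Write $W(y|c)=\langle\omega_y,\phi(c)\rangle$. By (2),
$$\omega_y=k\,\mathbb E_D[\phi(c)W(y|c)]=k\pi(y)\mu_y.$$
In particular, an output with $\pi(y)=0$ does not occur for any work.

Let $R$ be the channel that draws $y\sim W(\cdot|c)$ and then draws $c'$ from the posterior given $y$. It is a post-processing of $W$, so $R\in L$. For every $c\in X$,
$$\mathbb E[\phi(c')\mid c]=k\,\mathbb E[\mu_y\mu_y^\top]\,\phi(c)=\phi(c)-N\phi(c),$$
where $N=k\,\mathbb E[\mathrm{Cov}(\phi\mid y)]$. The matrix $N$ is positive semidefinite, with trace $k(1-\mathbb E|\mu_y|^2)$.

Now take any $W'\in L$ and any event $E$, and write $2W'(E|\cdot)-1=\langle v,\phi\rangle$. This function has values in $[-1,1]$, so $|v|^2\le k$ by (2). Thus
$$|W'(E|c)-(W'\circ R)(E|c)|=\tfrac12|\langle v,N\phi(c)\rangle|\le\tfrac12k^{3/2}\big(1-\mathbb E|\mu_y|^2\big).$$
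The supremum of the left side over $W',E,c$ is at least $\delta$, which proves (iii). The stated $\kappa$ follows from $\ln^2(2k/\gamma)=O(\sqrt{k/\gamma})$. ∎

### A.2 Proof of Proposition 2

Let $D$ be uniform, and let $\sqrt k\,\phi$ list an orthonormal basis of $V$ in $L^2(D)$. The function $|\phi|^2$ does not depend on the choice of orthonormal basis, and the symmetry group maps such bases to one another. So $|\phi|^2$ is invariant, hence constant by transitivity. Its mean is $1$, which gives (i). Condition (ii) holds with the margin of $L$.

Suppose that (iii) fails for every $\Delta>0$. Then $L'$ contains channels for which
$$\mathbb E|\phi(c)-\mu_y|^2=1-\mathbb E|\mu_y|^2$$
is arbitrarily small. Since $L$ is separating, $\phi$ is injective. Decoding $y$ to the work whose image is nearest to $\mu_y$ therefore has vanishing error on every work. The decoded channels lie in $L'$ and converge to the identity, which contradicts closure under limits. So Lemma 1 applies.

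For pages, identify $\Sigma$ with the $|\Sigma|$-th roots of unity and set $\phi(c)=c/\sqrt n\in\mathbb C^n=\mathbb R^{2n}$. Given $|v|\le1$, read page $a$ with probability $|v_a|/\sqrt n$ and output a sign with mean $\mathrm{Re}(\bar v_ac_a)/|v_a|$. These probabilities sum to at most $1$. With the remaining probability, output a fair sign. This proves (ii) with $\gamma=1$.

After at most $B$ pages are read, the other pages are still uniform and have mean zero. So the posterior mean of $\phi$ has squared norm at most $B/n$. By Jensen's inequality, forgetting coins and post-processing cannot increase its expectation. Thus (iii) holds with $\Delta=1-B/n$. ∎

### A.3 Proof of Lemma 1

We need a multilinear form whose typical size does not decay with the number of its arguments. We also need a bound on what interleaved conversations reveal.

**Anticommuting matrices.** Fix real symmetric matrices $\Gamma_1,\dots,\Gamma_k$ of order $2^k$ that anticommute and square to the identity. For example, take
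$$\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}_2^{\otimes(k-a)}.$$
Put $U(v)=\sum_av_a\Gamma_a$. Then
$$U(v)U(v')+U(v')U(v)=2\langle v,v'\rangle\,\mathrm{Id}.\tag{3}$$
So $U(v)$ has operator norm $|v|$, and it is orthogonal when $|v|=1$. Let $\mathcal G$ be the set of all finite products of matrices $U(v)$ with $|v|=1$. Note that $\mathcal G=-\mathcal G$. We write $\mathrm{tr}$ for the normalized trace and $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$. In this inner product the members of $\mathcal G$ are unit vectors, and the norm is at most the operator norm.

Up to sign, every member of $\mathcal G$ is a product of at most $k$ factors. To see this, suppose that all the vectors lie in a subspace of dimension $d$. If $d=1$, at most one factor is needed. Otherwise fix a hyperplane of that subspace. By (3), $U(v)U(v')$ is unchanged when $v$ and $v'$ are rotated together in a plane containing both, so we may rotate $v$ into the hyperplane. Sweeping from left to right puts all vectors but the last in the hyperplane. By induction, $d$ factors suffice.

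For $0<\eta\le1$, round each factor to an $(\eta/k)$-net of the sphere, of size at most $(3k/\eta)^k$. It follows that the number of operator-norm balls of radius $\eta$ needed to cover $\mathcal G$ is at most
$$2(k+1)(3k/\eta)^{k^2}\le(12k/\eta)^{k^2}.\tag{4}$$

**Lemma 2.** *Let $\sigma^2=1/(Ck^2\ln 2k)$. For every $s\ge1$ and every distribution on the unit sphere of $\mathbb R^k$, there is a multilinear form $F$ on $(\mathbb R^k)^s$ such that $|F(v_1,\dots,v_s)|\le\prod_i|v_i|$ always, and $\mathbb E F^2\ge\sigma^2$ on independent draws.*

*Proof.* Let $G$ be a standard Gaussian matrix for the inner product above. Dudley's inequality [18, Section 8.1] states that
$$\mathbb E\sup_{A\in\mathcal G}\langle G,A\rangle=O\Big(\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta\Big),$$
where $\mathcal N(\eta)$ is the covering number at radius $\eta$. Since $\mathcal G$ has diameter $2$, (4) bounds this by $O(k\sqrt{\ln2k})$. By Markov's inequality, there is $K=O(k\sqrt{\ln 2k})$ such that $\sup_{\mathcal G}|\langle G,A\rangle|\le K$ with probability at least $23/24$.

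Let $Y=\mathbb E_v\langle G,U(v_1)\cdots U(v_s)\rangle^2$. Then $\mathbb EY=1$, and $\mathbb EY^2\le3$ by Jensen's inequality. The Paley–Zygmund inequality gives $\Pr[Y\ge1/2]\ge1/12$. Fix a $G$ for which both events hold, and take $F=\langle G,U(v_1)\cdots U(v_s)\rangle/K$. ∎

**Lemma 3.** *Assume (iii). Let $S\sim D^m$, and run a generator that is $L'$-safe for $I$. Let $\tau$ consist of its coins, the works outside $I$, and all the conversations. Put $\mu_i=\mathbb E[\phi(c_i)\mid\tau]$. Then the works are independent given $\tau$, and for every $I'\subseteq I$,*
$$\mathbb E\prod_{i\in I'}|\mu_i|\le(1-\Delta)^{|I'|/2}.$$

*Proof.* Fix the coins and the works outside $I$, so that the generator is deterministic. The likelihood of a partial transcript is a product over $i\in I$ of factors that depend only on $c_i$ and on the $i$-th conversation $\tau_i$. So the works remain independent. Moreover, the posterior of $c_i$, and the law of custodian $i$'s answer to any next question, depend only on $\tau_i$.

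Let $\Phi_i(\tau_i)$ be the largest expected final value of $|\mu_i|$ over all deterministic ways of continuing the $i$-th conversation, including stopping at once. Initially $\Phi_i\le\sqrt{1-\Delta}$, by (iii) and Jensen's inequality. A question to custodian $i$ does not increase $\Phi_i$ in expectation, and leaves the other values unchanged. So $\prod_{i\in I'}\Phi_i$ is a supermartingale. At the end it is at least $\prod_{i\in I'}|\mu_i|$. ∎

We now prove Lemma 1. A rule that is safe for a set is safe for its subsets, so it is enough to consider sets $I$ of size exactly $u$. Put
$$\xi=\frac{\gamma^2\sigma^2}4,\qquad\ell=\max\Big\{16,\Big\lceil\frac2\Delta\ln\frac4{\gamma\sigma^2}\Big\rceil\Big\},\qquad T=\Big\lfloor\frac u{2\ell}\Big\rfloor,\qquad\beta=e^{-\xi T/8}.$$
We will bound the expectation in the lemma by $8\sqrt{\beta u\log_2m}$. This suffices, because $T\ge u/(2\ell)-1$ and $\ell=O(\ln(2k/\gamma)/\Delta)$. The bound is trivial if $T=0$, so assume $T\ge1$.

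**Step 1: a short list of partitions.** A map $h:[m]\to[T]$ partitions the corpus into $T$ blocks. Call a block *hidden* if it contains at least $\ell$ indices of $I$. Call $h$ *bad for $I$* if fewer than $T/2$ blocks are hidden.

Let $h$ be uniformly random. If it is bad, then some set $J$ of more than $T/2$ blocks receives fewer than $\ell|J|$ indices of $I$. The expected number for a fixed such $J$ is $u|J|/T\ge2\ell|J|\ge\ell T$. By Chernoff's inequality and a union bound over $J$, the map is bad with probability at most $2^Te^{-\ell T/8}\le e^{-T}\le\beta$.

Draw $w=\lceil u\log_2m/\beta\rceil$ independent maps $h_1,\dots,h_w$. For a fixed $I$, Chernoff's inequality shows that at least $6\beta w$ of them are bad with probability at most $2^{-6\beta w}\le m^{-6u}$. There are at most $m^u$ sets $I$. So we can fix a list in which, for every $I$, at most a $6\beta$ fraction of the maps is bad.

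**Step 2: the rule.** For each nonempty block $j$ of $h_t$, let $g_{t,j}(S)$ be the form of Lemma 2 evaluated at the vectors $\phi(c_i)$ in that block. Here the form is chosen for the size of the block and for the law of $\phi(c)$ under $D$. For an empty block put $g_{t,j}=0$.

The rule $p$ draws $t\in[w]$ uniformly, draws independent signs $z_j$ with means $\gamma g_{t,j}(S)$, and outputs $(t,z)$.

Fix $t$ and all works but one. The remaining work $c$ affects only one sign, whose mean is $\gamma\langle v,\phi(c)\rangle$ for some $|v|\le1$. By (ii) and the closure properties, $p$ is compliant.

**Step 3: a test for one partition.** Let $q$ be $L'$-safe for $I$. Fix $t$ such that $h_t$ is not bad, let $H$ be its set of hidden blocks, and write $g_j=g_{t,j}$. Define
$$\Lambda(S,z)=\prod_{j\in H}\Big(1+\frac\gamma2z_jg_j(S)\Big)>0.$$
Under $p$, conditioned on $t$, the blocks are independent. Therefore
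$$\mathbb E_p[\Lambda^{-1}\mid t]=\prod_{j\in H}\mathbb E\,\frac{1-\gamma^2g_j^2/2}{1-\gamma^2g_j^2/4}\le\prod_{j\in H}\mathbb E\Big[1-\frac{\gamma^2g_j^2}4\Big]\le(1-\xi)^{|H|}.\tag{5}$$

Under $q$, evaluate this same $\Lambda$ at the signs that $q$ outputs, whichever index accompanies them. Those signs are determined by $\tau$. For $J\subseteq H$, let $I_J$ be the set of indices of $I$ that lie in the blocks of $J$, so that $|I_J|\ge\ell|J|$. Conditional independence and multilinearity give
$$\Big|\mathbb E\Big[\prod_{j\in J}g_j\ \Big|\ \tau\Big]\Big|\le\prod_{i\in I_J}|\mu_i|.$$
By Lemma 3 and the choice of $\ell$,
$$\Big|\mathbb E_q\prod_{j\in J}z_jg_j\Big|\le(1-\Delta)^{\ell|J|/2}\le(\gamma\sigma^2/4)^{|J|}.$$
Expanding $\Lambda$ now yields
$$\mathbb E_q[\Lambda]\le(1+\xi/2)^{|H|}.\tag{6}$$

Since $|H|\ge T/2$, the product of the bounds (5) and (6) is at most $e^{-\xi T/4}=\beta^2$. The minimum of two numbers is at most their geometric mean, so the Cauchy–Schwarz inequality gives
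$$\mathbb E_S\sum_z\min\{p_S(t,z),q_S(t,z)\}\le\Big(\mathbb E_S\sum_z\frac{p_S(t,z)}{\Lambda}\Big)^{1/2}\Big(\mathbb E_S\sum_zq_S(t,z)\Lambda\Big)^{1/2}\le\frac\beta{\sqrt w}.$$

**Step 4: summing over the list.** The bad indices $t$ have total probability at most $6\beta$ under $p$. The others contribute at most $\beta\sqrt w$. As $w\le2u\log_2m/\beta$, the total is at most $8\sqrt{\beta u\log_2m}$. ∎

### A.4 Proof of Proposition 3

We have $1/\sqrt n\le\theta\le2/\sqrt n$, so $\rho=n\sin^2(\theta/2)\le1$. Put $k=n+1$ and
$$\phi(c)=\big(\sqrt{1-\rho},\ \sqrt{\rho/n}\;c\big)\in\mathbb R^k.$$
These are unit vectors, and $\langle\phi(c),\phi(c')\rangle=1-(1-\cos\theta)\,\mathrm{dist}(c,c')$. Write $U_c=U(\phi(c))$. Then
$$g(S)=\mathrm{tr}(U_{c_1}\cdots U_{c_m}).$$
Indeed, moving the first factor to the end by (3), and using cyclicity of the trace, gives the expansion of the Pfaffian along its first row. In particular $|g|\le1$.

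**Compliance.** With all works but $c$ fixed, $g=\langle v,\phi(c)\rangle$ for some $|v|\le1$. This is an affine function of the pages of $c$. By the Cauchy–Schwarz inequality, the absolute values of its coefficients, including the constant term, sum to at most $1$. So it is a convex combination of constant signs and signed single pages, and one page suffices to sample the output.

**Part (a).** Let $j=\lceil64k^3/\epsilon\rceil^2$, and let $a=\mathbb E[g^{2j}]$ under the uniform distribution on corpora. Let $P$ have density $g^{2j}/a$. We first bound $a$ from below.

We have $g=\langle A,A'\rangle$, where $A=U_{c_{m/2}}\cdots U_{c_1}$ and $A'=U_{c_{m/2+1}}\cdots U_{c_m}$. Under the uniform distribution these are independent and identically distributed members of $\mathcal G$. Use (4) with $\eta=1/(4\sqrt j)$ to partition $\mathcal G$ into at most $(48k\sqrt j)^{k^2}$ cells of diameter at most $2\eta$. The probability that $A$ and $A'$ share a cell is at least the reciprocal of the number of cells. On this event $g\ge1-2\eta^2=1-1/(8j)$, so $g^{2j}\ge3/4$. Hence
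$$a\ge(64k\sqrt j)^{-k^2}.\tag{7}$$
By Jensen's inequality,
$$\mathbb E_P[g^2]=\frac{\mathbb E[g^{2j+2}]}a\ge a^{1/j}\ge1-\frac{k^2\ln(64k\sqrt j)}j\ge1-\frac{64k^3}{\sqrt j}\ge1-\epsilon.$$

**Part (b).** Put $s=2j+1$, so that $\mathbb E_P[yg]=\mathbb E[yg^s]/a$. Fix the procedure's coins and condition on the pages it has read. The unread pages are uniform and independent, so the conditional mean of $g^s$ is
$$\mathrm{tr}\prod_{i=1}^m\mathbb E\big[U_{c_i}^{\otimes s}\ \big|\ \text{pages read}\big].$$
Every factor has operator norm at most $1$. If work $i$ has an unread page, its factor is an average of matrices
$$\tfrac12\big(U_c^{\otimes s}+U_{c'}^{\otimes s}\big)=\tfrac12U_c^{\otimes s}\big(\mathrm{Id}+Q^{\otimes s}\big),\qquad Q=U_cU_{c'},$$
where $c$ and $c'$ differ only in that page.

The matrix $Q$ is orthogonal, and $Q+Q^\top=2\cos\theta\,\mathrm{Id}$ by (3). So its eigenvalues are $e^{\pm\mathrm i\theta}$. Since $s$ is odd, those of $Q^{\otimes s}$ are $e^{\mathrm i\nu\theta}$ with $\nu$ odd. As $2\pi/\theta$ is an even integer, each $\nu\theta$ is at distance at least $\theta$ from $2\pi\mathbb Z$. The factor therefore has norm at most $\cos(\theta/2)\le e^{-1/(8n)}$.

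If at least $u$ works always have an unread page, it follows that
$$|\mathbb E_P[yg]|\le e^{-u/(8n)}/a.$$
By (7), $\ln(1/a)=O(n^2\ln(2n/\epsilon))$. So the right side is at most $\epsilon$ once $u\ge Cn^3\ln(2n/\epsilon)$. ∎
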